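# Where the Fritz-John Condition and the PLV Property Can Fail in Nondifferentiable Multiobjective Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semi-infinite programs with locally Lipschitz data and a compact index set, where the constraints are jointly upper semicontinuous and their Clarke subdifferentials are upper semicontinuous in the index at each fixed point. This assumption has been used to derive the Pshenichnyi-Levin-Valadier (PLV) property and a Fritz-John condition. We show that it implies neither, and we determine exactly where each can fail. Fix the objectives, an uncountable compact index set and a locally Lipschitz maximum function, and let the constraints producing this maximum vary. Then the failure sets are precisely the Borel subsets of two explicit sets, defined by a one-sided Dini derivative. When the maximum function also varies, the sets where the PLV inclusion fails are exactly the meager Borel sets. They are exactly the meager $F_\sigma$ sets for $C^1$ constraints, and exactly the nowhere dense $F_\sigma$ sets for $C^2$ or polynomial constraints.

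## 1. Preliminaries and Introduction

We write $\mathbb B(x,r)$ for an open ball of $\mathbb R^n$. For a function $\varphi$ that is Lipschitz near $x$, we denote by $\varphi^0(x;d)$ its Clarke derivative and by $\partial_c\varphi(x)$ its Clarke subdifferential, and we put
$$\operatorname{lip}\varphi(x):=\max\{|\xi| : \xi\in\partial_c\varphi(x)\},\qquad \varphi^\flat(x;d):=\limsup_{s\downarrow0}\frac{\varphi(x)-\varphi(x-sd)}{s}.$$
Then $\varphi^\flat\le\varphi^0$, and both derivatives are Lipschitz in $d$. The function $\varphi^0$ is upper semicontinuous (usc), and $\varphi^0(x;\cdot)$ is the support function of $\partial_c\varphi(x)$. The Hausdorff distance between $\partial_c\varphi(x)$ and $\partial_c\psi(x)$ is at most $\operatorname{lip}(\varphi-\psi)(x)$. We use the calculus and the mean value theorem of [1] freely. A map with nonempty compact convex values in $\mathbb R^n$ is usc at a point exactly when its support function is usc there in each direction.

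Three classical facts will be needed.

**Theorem 1.**

(i) *Every Borel subset of $\mathbb R^n$ is a continuous injective image of a closed subset of the space of irrationals in $[0,1]$* [2, Theorem 13.7].

(ii) *If $T$ is a compact metric space and a Borel set $Z\subseteq\mathbb R^n\times T$ has compact sections $Z_x$, then its projection to $\mathbb R^n$ is Borel* [2, Theorem 18.18].

(iii) *Every uncountable compact metric space maps continuously onto every nonempty compact, connected, locally connected metric space.*

For (iii), map a Cantor subset onto $[0,1]$, extend by Tietze's theorem, and apply the Hahn-Mazurkiewicz theorem.

The problem under study is
$$\text{(MOSIP)}\qquad \inf\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le0,\ \ t\in T,$$
where all $f_i,g_t:\mathbb R^n\to\mathbb R$ are locally Lipschitz. Barilla, Caristi and Puglisi [3] treat it under the following hypothesis.

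**Assumption A.** The set $T\subseteq\mathbb R^l$ is nonempty and compact, $(x,t)\mapsto g_t(x)$ is usc, and for each fixed $x$ the map $t\mapsto\partial_cg_t(x)$ is usc.

Put $\Psi:=\max_{t\in T}g_t$. In [3, Lemma 3], quoted there from [4], Assumption A is said to give the PLV property of [5]: the subgradients of $\Psi$ are convex combinations of active subgradients. A Fritz-John condition is deduced in [3, Theorem 4]. The last clause of Assumption A, however, concerns one variable only, and both conclusions are false as stated (Example 3). This raises the question that we answer: *on which sets can they fail?*

The answer is Theorem 10. For a given locally Lipschitz $\Psi$, the derivative $\Psi^\flat$ singles out the points where each conclusion holds for every family with maximum $\Psi$ satisfying Assumption A. Among the remaining points, any Borel set can be the exact failure set, provided $T$ is uncountable. Theorem 12 then classifies the failure sets when $\Psi$ also varies.

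Earlier work gives sufficient conditions or enlarged estimates. Clarke obtained the maximum rule from *joint* upper semicontinuity of the subdifferentials [6, Theorem 2.1]. Without it, he used subgradients at nearby points and indices [1, Theorem 2.8.2]. Mordukhovich and Nghia [7] and Pérez-Aros [8] extended estimates of the latter kind to arbitrary index sets, and Zheng and Ng [9] obtained formulas for subsmooth families. Individual counterexamples are known in other settings: see [10, Example 3.3] for multipliers with a noncompact index set, and [11] for a parametric optimality formula with nondefinable data.

The meagerness of our exceptional set $S(\Psi)$ is the finite-dimensional case of a theorem of Giles and Sciffer [12]. Our category arguments follow the classical ones for separately continuous functions, whose discontinuity sets were characterized by Kershner [13]. We know of no earlier characterization of the failure sets considered here.

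Section 2 gives the counterexample and necessary conditions for a set to be a failure set. Section 3 shows that these conditions are sufficient.

## 2. Necessary Conditions

Let Assumption A hold. Then $\Psi$ is usc, and it is a supremum of continuous functions, so it is continuous. Set
$$T(x):=\{t : g_t(x)=\Psi(x)\},\qquad F_x:=\bigcup_{i=1}^p\partial_cf_i(x),\qquad G_x:=\bigcup_{t\in T(x)}\partial_cg_t(x).$$
The map $T(\cdot)$ has closed graph and nonempty compact values, so it is usc. The set $G_x$ is compact, and its support function is
$$H(x;d):=\max_{t\in T(x)}g_t^0(x;d).$$
Let $M:=\{\Psi\le0\}$. Let $\Omega$ be the closed set of weakly efficient solutions, that is, of those $x\in M$ for which no $z\in M$ satisfies $f_i(z)<f_i(x)$ for all $i$.

**Definition 2.** The *PLV property* holds at $x\in\mathbb R^n$ if $\Psi$ is Lipschitz near $x$ and $\partial_c\Psi(x)\subseteq\operatorname{conv}G_x$. We denote by $E_{\rm PLV}$ the set of points where it fails.

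The *Fritz-John condition* at $x\in\Omega$ is $0\in\operatorname{conv}(F_x\cup G_x)$ if $\Psi(x)=0$, and $0\in\operatorname{conv}F_x$ if $\Psi(x)<0$. We denote by $E_{\rm FJ}$ the set of points of $\Omega$ where it fails.

When $\Psi(x)=0$, the set $T(x)$ is the usual active set, and this is the PLV property of [3]. At any other point it is that property for the shifted system $g_t\le\Psi(x)$.

If $x\in\Omega$ and $\Psi(x)<0$, then $x$ is interior to $M$. Hence there is no common descent direction, and $0\in\operatorname{conv}F_x$. By strict separation,
$$E_{\rm FJ}=\bigcup_{d\in\mathbb Q^n}\{x\in\Omega : \Psi(x)=0,\ \max_if_i^0(x;d)<0,\ H(x;d)<0\}.\tag{1}$$

**Example 3.** Let $n=p=1$, $T=[0,1]$, $f_1(x)=x$, $g_0(x)=x+x^2$, and
$$g_t(x)=x+x^2+\frac{4tx^2}{x^2+t^2}\qquad(0<t\le1).$$
The last term lies between $0$ and $\min\{4t,2|x|\}$, so $g$ is jointly continuous. Each $g_t$ is real analytic. For $x\ne0$ the derivative
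$$g_t'(x)=1+2x+\frac{8t^3x}{(x^2+t^2)^2}$$
is continuous in $t\in[0,1]$, and $g_t'(0)=1$ for all $t$. Thus Assumption A holds.

The constraint $g_0\le0$ forces $x\in[-1,0]$, and $g_{|x|}(x)=|x|+x^2>0$ on $[-1,0)$. Hence $M=\Omega=\{0\}$. Since $F_0=G_0=\{1\}$, the Fritz-John condition fails at $0$. The PLV property fails too, because $\Psi(x)=x+x^2+2|x|$ on $[-1,1]$.

The valid form of [3, Lemma 3] is essentially due to Clarke [6].

**Lemma 4.** *Let Assumption A hold. If $(x,t)\mapsto\partial_cg_t(x)$ is usc at each point of $\{\hat x\}\times T(\hat x)$, then the PLV property holds at $\hat x$.*

*Proof.* Let $\varepsilon>0$. By compactness there are a ball $U$ about $\hat x$ and an open set $V\supseteq T(\hat x)$ such that $\partial_cg_t(z)\subseteq G_{\hat x}+\mathbb B(0,\varepsilon)$ on $U\times V$. Shrinking $U$, we have $T(z)\subseteq V$ on $U$. For $z,z'\in U$ and $t\in T(z')$, the mean value theorem gives
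$$\Psi(z')-\Psi(z)\le g_t(z')-g_t(z)\le H(\hat x;z'-z)+\varepsilon|z'-z|.$$
So $\Psi$ is Lipschitz near $\hat x$, and $\Psi^0(\hat x;\cdot)\le H(\hat x;\cdot)$. $\square$

**Definition 5.** For locally Lipschitz $\Psi$, $f=(f_1,\dots,f_p)$ and $\varphi$, put
$$\begin{aligned}
S(\Psi)&:=\{x : \Psi^\flat(x;d)<\Psi^0(x;d)\text{ for some }d\},\\
S(f,\Psi)&:=\{x\in\Omega : \Psi(x)=0,\ \text{and }\Psi^\flat(x;d)<0,\ \max_if_i^0(x;d)<0\text{ for some }d\},\\
Z(\varphi)&:=\{x : \varphi(x)=0,\ 0\notin\partial_c\varphi(x)\}.
\end{aligned}$$
A *cut* of $\Psi$ is a triple $(C,d,c)$, with $C$ nonempty and compact, $d\in\mathbb R^n$ and $c\in\mathbb R$, such that for some $\sigma>0$
$$\Psi^0(x;d)>c,\qquad\Psi(x)-\Psi(x-sd)<cs\qquad(x\in C,\ 0<s\le\sigma).\tag{2}$$

In the terminology of [12], $S(\Psi)$ is the set where $-\Psi$ is not pseudo-regular. The set $S(f,\Psi)$ depends only on $f$ and $\Psi$, since $\Omega$ does.

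**Lemma 6.** *Let $\Psi$ be locally Lipschitz.*

(i) *The set $C$ of any cut is nowhere dense.*

(ii) *$S(\Psi)$ is the union of the sets $C$ of countably many cuts. In particular, it is meager.*

(iii) *$S(f,\Psi)$ is the union of the sets $C$ of countably many cuts satisfying $c<0$ and $\max_if_i^0(x;d)<0$ on $C$.*

*Proof.* (i) Suppose $x$ is interior to $C$. Applying (2) at $z+sd$ gives $\Psi(z+sd)-\Psi(z)<cs$ for $z$ near $x$ and small $s>0$. Thus $\Psi^0(x;d)\le c$, a contradiction.

(ii) For rational $d,c$ and $k\in\mathbb N$, take the nonempty sets among
$$\{x : |x|\le k,\ \Psi^0(x;d)\ge c+\tfrac1k,\ \Psi(x)-\Psi(x-sd)\le(c-\tfrac1k)s\ \ \forall s\in[0,\tfrac1k]\}.$$

(iii) The set $O_d:=\{\max_if_i^0(\cdot\,;d)<0\}$ is open. For rational $d$ and $k\in\mathbb N$, take $c=-1/k$ and the nonempty sets among
$$\{x\in\Omega : |x|\le k,\ \Psi(x)=0,\ \mathbb B(x,\tfrac1k)\subseteq O_d,\ \Psi(x-sd)\ge\tfrac{2s}k\ \ \forall s\in[0,\tfrac1k]\}.$$
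At their points $\Psi^0(x;d)\ge0>c$, since otherwise $d$ would be a feasible common descent direction. $\square$

**Theorem 7** (necessary conditions). *Let Assumption A hold.*

(i) *$E_{\rm PLV}$ is a meager Borel set, and $E_{\rm FJ}$ is a Borel subset of $Z(\varphi)$ for some locally Lipschitz $\varphi$.*

(ii) *If $\Psi$ is locally Lipschitz, then $E_{\rm PLV}\subseteq S(\Psi)$ and $E_{\rm FJ}\subseteq S(f,\Psi)$.*

(iii) *If each $g_t$ is $C^1$, then $E_{\rm PLV}$ is an $F_\sigma$ set.*

(iv) *If each $g_t$ has a locally Hölder gradient, then $E_{\rm PLV}$ is nowhere dense.*

*Proof.* Let $U$ be the open set of points near which $\Psi$ is Lipschitz. Then
$$E_{\rm PLV}=(\mathbb R^n\setminus U)\cup\bigcup_{d\in\mathbb Q^n,\,c\in\mathbb Q}\{x\in U : H(x;d)<c\le\Psi^0(x;d)\}.\tag{3}$$

*Step 1.* For $t\in T(x)$ we have $g_t(x)-g_t(x-sd)\ge\Psi(x)-\Psi(x-sd)$. Hence $H(x;d)\ge\Psi^\flat(x;d)$ on $U$. Together with (1) and (3), this proves (ii).

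The closed sets
$$\{x : \Psi(z)\ge\Psi(x)-k|z-x|\ \ \forall z\in\mathbb B(x,1/k)\},\qquad k\in\mathbb N,$$
cover $\mathbb R^n$, because at every point some $g_t$ touches $\Psi$ from below. Their interiors lie in $U$, so $U$ is dense by Baire's theorem. On each closed ball in $U$, the function $\Psi$ agrees with a Lipschitz function on $\mathbb R^n$. Lemma 6(ii) and the inequality $H\ge\Psi^\flat$ now show that $E_{\rm PLV}$ is meager.

*Step 2.* The function $(x,t)\mapsto g_t^0(x;d)$ is Borel, since its upper limit can be computed with rational increments. It is also usc in $t$. Therefore
$$\{(x,t) : t\in T(x),\ g_t^0(x;d)\ge c\}$$
is Borel with compact sections. Its projection $\{H(\cdot\,;d)\ge c\}$ is Borel by Theorem 1(ii). By (1) and (3), both failure sets are Borel.

If $\Omega\ne\emptyset$, consider the merit function (see [14])
$$\varphi(x):=\sup_{z\in M}\min_i\,(f_i(x)-f_i(z)).$$
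It vanishes on $\Omega$ and satisfies $\varphi(x')\le\varphi(x)+\max_i(f_i(x')-f_i(x))$. Hence it is finite and locally Lipschitz, with $\varphi^0\le\max_if_i^0$. By (1), $E_{\rm FJ}\subseteq Z(\varphi)$. This completes (i).

*Step 3.* In the $C^1$ case, $\langle\nabla g_t(x),d\rangle$ is continuous in each of $x$ and $t$. Fix a countable dense subset of $C(T)$. Then $H(x;d)<c$ holds exactly when some $a$ in this subset satisfies
$$\langle\nabla g_t(x),d\rangle\le a(t)\quad\forall t\in T,\qquad\qquad a(t)<c\quad\forall t\in T(x).$$
The first condition is closed in $x$ and the second is open. So $\{H(\cdot\,;d)<c\}$ is $F_\sigma$, and (3) gives (iii).

*Step 4.* Let $K$ be a closed ball of diameter at most $1$, and put
$$T_k:=\{t : |\nabla g_t(z)-\nabla g_t(z')|\le k|z-z'|^{1/k}\ \ \forall z,z'\in K\}.$$
Under the hypothesis of (iv), these closed sets cover $T$. The closed sets $\{x\in K : T(x)\cap T_k\ne\emptyset\}$ therefore cover $K$, and one of them contains an open ball $V$. On $V$ we have $\Psi=\max_{t\in T_k}g_t$, and the gradient is jointly continuous on $V\times T_k$. Lemma 4, applied to this subfamily, gives $V\cap E_{\rm PLV}=\emptyset$. This proves (iv). $\square$

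## 3. Sufficient Conditions

Throughout this section $T\subseteq\mathbb R^l$ is a given uncountable compact set, for instance $[0,1]$. A *representation* of $\Psi$ is a family $(g_t)_{t\in T}$ of locally Lipschitz functions that satisfies Assumption A and has maximum $\Psi$.

Composing a family with a continuous surjection of compact index spaces preserves the semicontinuity requirements, $\Psi$, and every $G_x$. By Theorem 1(iii), we may therefore construct our families on any compact, connected, locally connected metric space.

We say that a function $v$ *follows $\Psi$ at $y$ with accuracy $\rho$* if, for every unit vector $e$, there are $z$ and $s>0$ with
$$z,\ z+se\in\mathbb B(y,\rho),\qquad\frac{v(z+se)-v(z)}s>\Psi^0(y;e)-\rho.$$
This property persists when $\rho$ increases.

**Lemma 8.** *Let $\Psi$ be locally Lipschitz.*

(i) *If $v$ is Lipschitz near $y$ and follows $\Psi$ at $y$ with accuracy $\rho$ for arbitrarily small $\rho$, then $\partial_c\Psi(y)\subseteq\partial_cv(y)$.*

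(ii) *For every compact $K$ and $\rho>0$ there is $\eta(K,\rho)>0$ with the following property. If $y\in K$ and $|v-\Psi|\le\eta(K,\rho)$ on $\mathbb B(y,\rho)$, then $v$ follows $\Psi$ at $y$ with accuracy $\rho$.*

*Proof.* In (i) we get $v^0(y;\cdot)\ge\Psi^0(y;\cdot)$ directly.

For (ii), given $y\in K$ and $|e|=1$, choose $z,s$ with $z,z+se\in\mathbb B(y,\rho)$ such that the difference quotient of $\Psi$ exceeds $\Psi^0(y;e)-\rho/2$. Since $\Psi^0$ is usc, the same pair $(z,s)$ serves on a neighborhood of $(y,e)$. By compactness, finitely many pairs suffice. Take $\eta$ to be $\rho/4$ times the least of their values of $s$. $\square$

The next result is the main construction.

**Theorem 9.** *Let $\Psi$ be locally Lipschitz, let $(C_m,d_m,c_m)_{m\ge1}$ be cuts of $\Psi$, and let $E\subseteq\bigcup_mC_m$ be Borel. Then $\Psi$ has a jointly continuous representation such that*

(i) *$\partial_c\Psi(x)\subseteq G_x$ for every $x\notin E$;*

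(ii) *$H(x;d_m)\le c_m$ for every $x\in E$, where $m$ is the least index with $x\in C_m$.*

*Proof.* Put $N_0:=\emptyset$ and, for $m\geq1$,
$$N_m:=C_1\cup\dots\cup C_m,\qquad\delta_m:=\operatorname{dist}(\cdot,N_m),\qquad r_m:=\min\{2^{-m},\delta_m/2\}.$$
For $m\ge0$ put
$$\Lambda_m(x;e):=\max_{|z-x|\le2^{-m}}\Psi^0(z;e).$$
This function is usc in $x$ and decreases to $\Psi^0(x;e)$ as $m\to\infty$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $1$ on $[-1,1]$ and supported in $(-3,3)$.

We build one minorant $u_m$ of $\Psi$ for each cut, and then glue these minorants. The cutoffs vary slowly on a logarithmic scale, so that gluing adds only summable errors to the subdifferentials. There are six steps.

*Step 1 (one minorant for each cut).* Choose $\sigma_m$ as in (2), with $\sigma_m|d_m|\le2^{-m}$, and put
$$u_m(x):=\min_{0\le s\le\sigma_m}\big(\Psi(x-sd_m)+c_ms\big).$$
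Then $u_m$ is locally Lipschitz and $u_m\le\Psi$. If $s(z)$ is a minimizer at $z$, then
$$u_m(z+he)-u_m(z)\le\Psi(z-s(z)d_m+he)-\Psi(z-s(z)d_m).$$
Cluster points of $s(z)$ as $z\to x$ are minimizers at $x$. Hence $u_m^0(x;e)\le\Psi^0(x-sd_m;e)$ for some minimizer $s$ at $x$. In particular, $u_m^0\le\Lambda_m$.

At $x\in C_m$, (2) shows that $0$ is the only minimizer. So for $z$ near $x$ and small $h>0$, the value $s(z)+h$ is admissible at $z+hd_m$, and $u_m(z+hd_m)\le u_m(z)+c_mh$. We obtain
$$u_m(x)=\Psi(x),\qquad\partial_cu_m(x)\subseteq\partial_c\Psi(x),\qquad u_m^0(x;d_m)\le c_m\qquad(x\in C_m).\tag{4}$$

*Step 2 (truncation).* We construct $2^{-m}$-Lipschitz functions $\omega_m$, decreasing in $m$, such that $0\le\omega_m\le4^{-m}$, the zero set of $\omega_m$ is $N_{m-1}$, and the following holds:

$(\ast)$ If $y\notin N_m$ and $|v-\Psi|\le\omega_{m+1}$ on $\mathbb B(y,r_m(y))$, then $v$ follows $\Psi$ at $y$ with accuracy $2^{-m}$.

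Let $\omega_1:=1/4$. Given $\omega_m$, consider the nonempty compact sets among
$$K_k:=\{y\notin N_m : k-1\le|y|+1/\delta_m(y)\le k\}.$$
Put $\rho_k:=\min_{K_k}r_m$ and $K_k':=K_k+\mathbb B(0,\rho_k)$. These sets avoid $N_m$. They are locally finite off $N_m$, because $x\in K_k'$ implies $k\le|x|+2+3/(2\delta_m(x))$.

For $x\notin N_m$, let $\varepsilon(x)$ be the least of $\omega_m(x)$, $4^{-m-1}$ and the numbers $\eta(K_k,\rho_k)$ with $x\in K_k'$. Put $\varepsilon:=0$ on $N_m$. Off $N_m$, the function $\varepsilon$ is locally bounded away from zero. By Lemma 8(ii),
$$\omega_{m+1}(x):=\inf_z\big(\varepsilon(z)+2^{-m-1}|z-x|\big)$$
has all the required properties.

Now define
$$w_m:=\min\{\Psi-u_m,\ \omega_m\},\qquad v_m:=\Psi-w_m=\max\{u_m,\ \Psi-\omega_m\}.$$
Then $w_m\ge0$, $w_m=0$ on $N_m$, and
$$v_m^0(x;e)\le\Lambda_m(x;e)+2^{-m}|e|,\qquad v_m=u_m\text{ near each point of }N_m\setminus N_{m-1}.\tag{5}$$
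The function $w_m$ is bounded and locally Lipschitz, and it vanishes on the compact set $N_m$. Also $w_i\le2^{-i}\delta_m$ for $i>m$. Hence there is $L_m\ge1$ with
$$\sum_{i\ge m}w_i\le\min\{2\cdot4^{-m},\ L_m\delta_m\}.\tag{6}$$
Put $\lambda_m:=2^{-m}/L_m$.

*Step 3 (coding the set $E$).* Our index space is $T_0:=(\mathbb R^n\cup\{\infty\})\times[0,1]$, whose first factor is the $n$-sphere. We always write $y$ and $y'$ for the first coordinates of $t$ and $t'$.

Apply Theorem 1(i) to $\mathbb R^n\setminus E$ and take the graph of the resulting map. This gives a $G_\delta$ set $P\subseteq T_0$ with exactly one point over each $y\in\mathbb R^n\setminus E$, and no other points.

There are continuous functions $a_j:T_0\to[0,1]$ such that
$$t\in P\ \Rightarrow\ a_j(t)=1\text{ for infinitely many }j,\qquad t\notin P\ \Rightarrow\ a_j(t)=0\text{ for all large }j.\tag{7}$$
Indeed, write $P=\bigcap_kU_k$ with decreasing open sets $U_k\ne T_0$. For integers $k\ge1$ and $i\ge0$, take the function equal to $\chi(1/\operatorname{dist}(t,T_0\setminus U_k)-i)$ on $U_k$ and to $0$ elsewhere. For fixed $k$ and $t\in U_k$, at least one of these equals $1$ at $t$, and only finitely many are nonzero at $t$. Enumerating all these functions gives (7).

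*Step 4 (cutoffs).* For $x,y\in\mathbb R^n\setminus N_m$ put
$$\theta_m(x,y):=\chi(2^m|x-y|)\ \chi\Big(\lambda_m\log\frac{\delta_m(x)}{\delta_m(y)}\Big),$$
and put $\theta_m:=0$ in all other cases. For each $y$, the function $\theta_m(\cdot,y)$ is locally Lipschitz and vanishes near $N_m$. Moreover,
$$\theta_1(x,y)=\dots=\theta_m(x,y)=1\qquad\text{if }y\in\mathbb R^n\setminus N_m\text{ and }|x-y|\le r_m(y).\tag{8}$$

For each $m$ and $j$, choose numbers $0<\alpha_{mj}<\beta_{mj}$ and a smooth function $\zeta_{mj}:[0,\infty)\to[0,1]$ such that
$$\zeta_{mj}=1\text{ on }[\alpha_{mj},\beta_{mj}],\qquad r|\zeta_{mj}'(r)|\le\lambda_m,\qquad L_m\alpha_{mj}\le\eta(N_m,\beta_{mj}).$$
We also require that, for fixed $m$, the supports be pairwise disjoint, with the $j$th a compact subset of $(0,\lambda_m/j]$. This is done by induction on $j$. First take $\beta_{mj}$ so small that $\beta_{mj}\exp(2/\lambda_m)$ lies below $\lambda_m/j$ and below the earlier supports. Then choose $\alpha_{mj}$, and let each transition of $\zeta_{mj}$ have length $2/\lambda_m$ in the variable $\log r$.

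Define
$$\kappa_m(x,t):=\sum_ja_j(t)\,\chi(j|x-y|)\,\zeta_{mj}(\delta_m(x)),$$
with $\kappa_m:=0$ if $y=\infty$. Near any $x\notin N_m$ at most one term is nonzero, so $0\le\kappa_m\le1$. From (7) and the factor $\chi(j|x-y|)$ we get:
$$\text{if }x\in N_m,\text{ then }\kappa_m(\cdot,t)\text{ vanishes near }x,\text{ unless }y=x\text{ and }t\in P.\tag{9}$$
Both $\theta_m$ and $\kappa_m$ are jointly continuous on $(\mathbb R^n\setminus N_m)\times T_0$. There, with $\operatorname{lip}$ taken in $x$,
$$\operatorname{lip}\theta_m\le2^m+\lambda_m/\delta_m,\qquad\operatorname{lip}\kappa_m\le2\lambda_m/\delta_m.\tag{10}$$
The second bound uses $j\delta_m\le\lambda_m$ on the support of the $j$th term.

*Step 5 (the family).* Put
$$\nu_m:=\theta_1\cdots\theta_{m-1}(1-\theta_m)(1-\kappa_m).$$
Then $\nu_m\ge0$ and $\sum_m\nu_m\le1$. Define
$$h_t(x):=\Psi(x)-\sum_m\nu_m(x,t)w_m(x),\qquad g_t(x):=h_t(x)-q(x,y),$$
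where $q(x,y):=|x-y|^2/(1+|x-y|^2)$ and $q(x,\infty):=1$.

The coefficient $\nu_m$ is continuous wherever $x\notin N_m$, and $w_m$ vanishes on $N_m$. So each term of the series is jointly continuous. The series converges uniformly, and hence $g$ is jointly continuous.

Let $y\in\mathbb R^n$. At $x=y$, the factor $1-\theta_m$ vanishes if $y\notin N_m$, and $w_m$ vanishes if $y\in N_m$. Hence $h_t(y)=\Psi(y)$. Since $h_t\le\Psi$, it follows that
$$\max_tg_t=\Psi,\qquad T(x)=\{x\}\times[0,1].$$

We claim that each $h_t$ is locally Lipschitz, and that for $k\ge0$
$$h_t^0(x;e)\le\Lambda_k(x;e)+6\cdot2^{-k}|e|\qquad\text{if }\theta_1(\cdot,y)=\dots=\theta_k(\cdot,y)=1\text{ near }x.\tag{11}$$

First let $x\ne y$. Then $\theta_m(\cdot,y)$ vanishes near $x$ for all large $m$, so the series is a finite sum of Lipschitz functions near $x$. Under the hypothesis of (11), only terms with $m>k$ occur.

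Freezing the coefficients $\nu_m$ at $x$ turns $h_t$ into a convex combination of $\Psi$ and the functions $v_m$, $m>k$. By (5), the Clarke derivative of this combination is at most $\Lambda_k(x;e)+2^{-k}|e|$. The difference between $h_t$ and the frozen function has $\operatorname{lip}$ at $x$ at most
$$\sum_{m>k}w_m\operatorname{lip}\nu_m\le\sum_{m>k}\Big(w_m\operatorname{lip}\kappa_m+\operatorname{lip}\theta_m\sum_{i\ge m}w_i\Big)\le\sum_{m>k}(2+3)2^{-m}=5\cdot2^{-k}.$$
Here we used (6) and (10) if $x\notin N_m$. If $x\in N_m$, both $\theta_m$ and $\kappa_m$ vanish near $x$. This proves (11) for $x\ne y$.

The case $k=0$ bounds the local Lipschitz constants of the continuous function $h_t$ on a punctured neighborhood of $y$. Apply the mean value theorem on segments, split at $y$ when necessary. It shows that $h_t$ is Lipschitz near $y$ and that
$$h_t^0(y;e)\le\limsup_{z\to y,\ z\ne y}h_t^0(z;e).$$
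Since $\Lambda_k$ is usc, (11) holds at $x=y$ as well.

*Step 6 (semicontinuity in the index and the active subgradients).* Fix $x$ and $t$. We prove that $t'\mapsto\partial_cg_{t'}(x)$ is usc at $t$.

*Case 1: $y\ne x$.* For $t'$ near $t$, a fixed finite number of terms occur near $x$. Consider the submultiplicative seminorm $|\varphi(x)|+\operatorname{lip}\varphi(x)$. We check that $\theta_m(\cdot,y')$, $\kappa_m(\cdot,t')$ and $q(\cdot,y')$ are continuous in this seminorm at $t'=t$.

This is clear for $q$. If $x\in N_m$, the other two functions vanish near $x$. If $x\notin N_m$, each is locally a smooth function of $(z,\delta_m(z))$, whose value and gradient at $(x,\delta_m(x))$ depend continuously on $t'$. This includes $y\in N_m\cup\{\infty\}$, where $\theta_m(\cdot,y')$ vanishes near $x$ for $y'$ near $y$.

Thus $\operatorname{lip}(g_{t'}-g_t)(x)\to0$ as $t'\to t$, and the subdifferentials converge.

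*Case 2: $y=x\notin\bigcup_mN_m$.* By (8), on $\mathbb B(x,r_m(x))$ we have $\nu_1=\dots=\nu_m=0$, and so $0\le\Psi-h_t\le\omega_{m+1}$ there. This holds for every $m$. By $(\ast)$ and Lemma 8(i),
$$\partial_c\Psi(x)\subseteq\partial_ch_t(x)=\partial_cg_t(x).\tag{12}$$
For each $k$, (8) shows that (11) applies to $t'$ at $x$ once $t'$ is close to $t$. Also $\nabla_xq(x,y')\to0$. Therefore
$$\limsup_{t'\to t}g_{t'}^0(x;e)\le\Psi^0(x;e)\le g_t^0(x;e)\qquad\text{for all }e,$$
which is the required semicontinuity.

*Case 3: $y=x\in N_m\setminus N_{m-1}$.* For $t'$ near $t$, we have $\theta_1=\dots=\theta_{m-1}=1$ and $\theta_m=0$ near $x$. Hence
$$h_{t'}=\Psi-(1-\kappa_m(\cdot,t'))\,w_m\quad\text{near }x.\tag{13}$$
By (9) and (5),
$$\partial_cg_{t'}(x)=\partial_cu_m(x)-\nabla_xq(x,y')\tag{14}$$
for all $t'$ near $t$, except possibly the single point of $P$ over $x$. If $t\notin P$, this proves semicontinuity at $t$ and gives $\partial_cg_t(x)=\partial_cu_m(x)$.

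Suppose $t\in P$. Take a large $j$ with $a_j(t)=1$, and let $z\in\mathbb B(x,\beta_{mj})$. Then $\delta_m(z)<\beta_{mj}$ and $\chi(j|z-x|)=1$. If $\delta_m(z)\ge\alpha_{mj}$, then $\kappa_m(z,t)=1$. Otherwise $w_m(z)\le L_m\alpha_{mj}$. By (13), in both cases
$$|h_t(z)-\Psi(z)|\le\eta(N_m,\beta_{mj}).$$
There are infinitely many such $j$, and $\beta_{mj}\to0$. Lemma 8 therefore gives (12) again. By (4), $\partial_cu_m(x)\subseteq\partial_cg_t(x)$, so (14) proves semicontinuity at $t$.

Thus $g$ is a representation of $\Psi$. If $x\notin E$, the point of $P$ over $x$ is an active index satisfying (12), which proves (i). If $x\in E$, there is no point of $P$ over $x$. Case 3 then gives $G_x=\partial_cu_m(x)$, and (4) proves (ii). $\square$

**Theorem 10** (failure sets for a prescribed problem). *Let $\Psi,f_1,\dots,f_p$ be locally Lipschitz, let $T\subseteq\mathbb R^l$ be compact and uncountable, and let $E\subseteq\mathbb R^n$.*

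(i) *Some representation of $\Psi$ has $E_{\rm PLV}=E$ if and only if $E$ is a Borel subset of $S(\Psi)$.*

(ii) *Some representation of $\Psi$ has $E_{\rm FJ}=E$ if and only if $E$ is a Borel subset of $S(f,\Psi)$.*

*In both cases the representation can be chosen jointly continuous.*

*Proof.* Necessity is Theorem 7. If $E=\emptyset$, take $g_t=\Psi$ for all $t$. Otherwise apply Theorem 9 to the cuts of Lemma 6(ii) or (iii), repeated if there are only finitely many.

In (i), the PLV property holds off $E$ by Theorem 9(i). At $x\in E$ it fails, since $H(x;d_m)\le c_m<\Psi^0(x;d_m)$.

In (ii), a point $x\in E$ satisfies $H(x;d_m)\le c_m<0$ and $\max_if_i^0(x;d_m)<0$. So $x\in E_{\rm FJ}$ by (1). If $x\in\Omega\setminus E$, then $\Psi^0(x;\cdot)\le H(x;\cdot)$. A direction as in (1) would then be a feasible common descent direction, contradicting weak efficiency. $\square$

We next construct smooth families.

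**Theorem 11** (smooth constraints). *Let $E\subseteq\mathbb R^n$ be an $F_\sigma$ set.*

(i) *If $E$ is meager, then $E=E_{\rm PLV}$ for a jointly continuous family of $C^1$ functions that satisfies Assumption A and has a Lipschitz maximum.*

(ii) *If $E$ is nowhere dense, then $E=E_{\rm PLV}$ for a jointly continuous family of polynomials that satisfies Assumption A.*

*Proof.* We may assume $E=\bigcup_{m\ge1}A_m$, with each $A_m$ nonempty, compact and nowhere dense. Choose a sequence $(p_{mk})_k$ in $A_m$ having every point of $A_m$ as a cluster point.

For each $m$, choose pairwise disjoint closed balls $D_{mk}\subseteq\mathbb B(p_{mk},1/k)\setminus A_m$. This can be done recursively, since finitely many earlier balls stay at positive distance from $p_{mk}$. For fixed $m$, these balls are locally finite off $A_m$. In case (ii), the same recursion over all pairs $(m,k)$ makes all the balls pairwise disjoint and disjoint from $\overline E$.

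Fix a smooth radial function $b\ge0$, positive exactly on $\mathbb B(0,1)$, with $\max|\nabla b|=1$. If $D_{mk}$ has center $z$ and radius $r$, put $b_{mk}(x):=r\,b((x-z)/r)$. Finally, choose continuous functions $\gamma_k:[0,1]\to[0,1]$ with maximum $1$ and support in $(\frac1{k+1},\frac1k)$.

(i) For $t=(t_m)\in[0,1]^{\mathbb N}$, put
$$g_t:=\sum_m4^{-m}\sum_k\gamma_k(t_m)\,b_{mk}.$$
Each inner sum has at most one nonzero term, so $g_t$ is $C^1$. Since $\max b_{mk}\le(\max b)/k$, the family is jointly continuous. A fixed $x$ lies in at most one $D_{mk}$ for each $m$, so $\nabla g_t(x)$ is continuous in $t$.

The maximum is $\Psi=\sum_m4^{-m}\Psi_m$, where $\Psi_m:=\sum_kb_{mk}$. An index $t$ is active at $x$ exactly when $\gamma_k(t_m)=1$ for all $m,k$ with $b_{mk}(x)>0$. Hence all active gradients coincide, and $G_x$ is a singleton.

Each $\Psi_m$ is $1$-Lipschitz and smooth off $A_m$. At points of $A_m$, its subdifferential is the closed unit ball.

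If $x\notin E$, every partial sum of $\Psi$ is smooth near $x$, and the tails have arbitrarily small Lipschitz constants. So $\partial_c\Psi(x)$ is a singleton and $x\notin S(\Psi)$. The PLV property holds at $x$ by Theorem 7(ii).

If $x\in E$, let $m$ be least with $x\in A_m$. Then $\partial_c\Psi(x)$ is within Hausdorff distance $4^{-m}/3$ of a ball of radius $4^{-m}$. It is not a singleton, so the PLV property fails.

(ii) Enumerate the functions $4^{-m}b_{mk}$ as $b_1,b_2,\dots$. Let $\varepsilon_j$ be half the value of $b_j$ at its center, so that $\varepsilon_j\to0$. Choose $R_j\ge j$ with $\operatorname{supp}b_j\subseteq\mathbb B(0,R_j)$. There is a polynomial $Q_j$ such that
$$Q_j<b_j\ \text{ on }\mathbb R^n,\qquad|Q_j-b_j|+|\nabla Q_j-\nabla b_j|\le\varepsilon_j\ \text{ on }\mathbb B(0,R_j).$$
To obtain it, approximate $b_j-\varepsilon_j/2$ by a polynomial within $\varepsilon_j/8$ in the $C^1$ norm on $\{|x|\le2R_j\}$. Then subtract $(2|x|/(3R_j))^{2K}$ with $K$ large.

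For $t\in[0,1]$, put $g_t:=\sum_j\gamma_j(t)Q_j$. Each $g_t$ is a polynomial. We have $Q_j\to0$ locally uniformly. We also have $\nabla Q_j(x)\to0$ for each $x$, because the balls are disjoint. Thus $g$ is jointly continuous, Assumption A holds, and $\Psi=\max\{0,\sup_jQ_j\}$.

Let $x\notin E$ and $x_j\to x$. Local finiteness for each $m$ and the weights $4^{-m}$ give $\nabla Q_j(x_j)\to0$. So the gradient is jointly continuous at every point of $\{x\}\times[0,1]$, and Lemma 4 gives the PLV property at $x$.

Let $x\in A_m$. Then $Q_j(x)<0$ for all $j$, so every active constraint is the zero function and $G_x=\{0\}$. On a ball $D_{mk}$ of radius $r$, the function $\Psi$ vanishes on the boundary and is at least $4^{-m}r\,b(0)/2$ at the center. Such balls accumulate at $x$. Hence either $\Psi$ is not Lipschitz near $x$, or $\partial_c\Psi(x)\ne\{0\}$. In both cases the PLV property fails. $\square$

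**Theorem 12** (classification). *Fix $n,p\ge1$ and an uncountable compact $T\subseteq\mathbb R^l$. Among all problems (MOSIP) satisfying Assumption A, the sets $E_{\rm PLV}$ are exactly*

(i) *the meager Borel sets, for locally Lipschitz constraints;*

(ii) *the meager $F_\sigma$ sets, for $C^1$ constraints;*

(iii) *the nowhere dense $F_\sigma$ sets, for any class of constraints that contains the polynomials and consists of functions with locally Hölder gradients.*

*For locally Lipschitz objectives and constraints, the sets $E_{\rm FJ}$ are exactly the Borel subsets of the sets $Z(\varphi)$ with $\varphi$ locally Lipschitz.*

*Proof.* Necessity is Theorem 7, and Theorem 11 gives sufficiency in (ii) and (iii).

A meager Borel set $E$ lies in a meager $F_\sigma$ set. By Theorems 11(i) and 7(ii), the latter lies in $S(\Psi)$ for some Lipschitz $\Psi$. Theorem 10(i) now gives (i).

For the last assertion, take $f_1=\dots=f_p=\varphi$ and $\Psi=|\varphi|$. Then $\Omega=M=\{\varphi=0\}$. If $x\in Z(\varphi)$, there are $d$ and $c>0$ with $\varphi^0(x;d)<-c$. Hence $\varphi(x-sd)\ge cs$ for small $s>0$, and $\Psi^\flat(x;d)\le-c$. Thus $Z(\varphi)\subseteq S(f,\Psi)$, and Theorem 10(ii) applies. $\square$

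**Remark 13.** By Theorem 10, the PLV property holds everywhere for every representation of a locally Lipschitz $\Psi$ if and only if $-\Psi$ is pseudo-regular everywhere. For convex $\Psi$ we have $\Psi^\flat(x;d)=\min_{\xi\in\partial_c\Psi(x)}\langle\xi,d\rangle$, so $S(\Psi)$ is the whole set of nondifferentiability points.

For instance, minimize $x_1+x_2$ subject to $\Psi(x)=\max\{-x_1,-x_2\}\le0$. The direction $d=(1,-2)$ shows that $0\in S(f,\Psi)$. This nondegenerate linear program therefore loses its Fritz-John multipliers under a suitable representation of the same $\Psi$.

By Theorem 12, the PLV property can fail almost everywhere for $C^1$ constraints, and on a set of positive measure for polynomial constraints. The Fritz-John condition can fail at every efficient solution of a problem whose efficient set is a hyperplane.

Lemma 4 shows that the PLV assertion of [3, Lemma 3], and with it [3, Theorem 4], become valid when the last clause of Assumption A is replaced by joint upper semicontinuity. The other theorems of [3] do not use Assumption A.
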